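# When Is Reasoning from Premises about Unawareness Decidable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partitional unawareness structures of Heifetz, Meier, and Schipper (HMS) are known to have the same logic as the partitional, propositionally determined awareness structures of Fagin and Halpern. We ask what follows from a premise that holds throughout a structure, wherever it is defined. For awareness structures, this can be decided in exponential time. For partitional HMS structures, we show that it is undecidable, with two agents, two primitive propositions, one fixed premise, and no operators beyond knowledge and the Boolean connectives. The problem becomes decidable with one agent, with one primitive proposition, or without either reflexivity or the Euclidean property. For partitional structures over a fixed bounded lattice of state spaces, with at least two agents and two propositions, it is decidable exactly when the lattice is a chain.

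## 1 Introduction

A model of knowledge is usually built to satisfy some standing assumptions, such as the rules of a game. When agents may be unaware, a typical assumption is that whenever a report is delivered, the buyer is aware of a pending lawsuit. The modeler intends this to hold at every state that can express it. The agents need not know it, since they may lack the concepts that it uses. Given finitely many such assumptions, we would like to tell whether they have a model, and what else must hold in their models.

There are two main ways of building these models. Fagin and Halpern (1988), whom we call FH, add to a Kripke structure a record of what each agent is aware of. Heifetz, Meier, and Schipper (2006), whom we call HMS, use a lattice of state spaces linked by projections, extending the single-agent model of Modica and Rustichini (1999). Building on Halpern (2001), Halpern and Rêgo (2008) showed that the weakly valid formulas of partitional HMS structures are the valid formulas of a natural class of FH structures. Further equivalences are given by Belardinelli and Rendsvig (2021) and Belardinelli and Schipper (2023). The shared logic is decidable. Undecidability is known for richer languages, such as the one with propositional quantifiers of Halpern and Rêgo (2009).

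The equivalence of the two logics concerns formulas that hold in all structures. We ask whether it survives the addition of a premise. In modal logic, this is a question about *global consequence*. One might expect a positive answer, since, as Halpern and Rêgo point out, the truth clause for knowledge never mentions the projections.

The answer is negative, and no computable translation repairs it. Consequence is decidable for the FH structures, but undecidable for partitional HMS structures with two agents and two primitive propositions. It follows that derivability from one fixed premise is undecidable in the multi-agent Modica–Rustichini axiom system. It also follows that the size of the smallest finite HMS model of a formula has no computable bound.

We then determine exactly what the undecidability requires. Halpern and Rêgo define a class $\mathcal H_n^C(\Phi)$ of HMS structures for each number $n$ of agents, set $\Phi$ of primitive propositions, and set $C\subseteq\{r,t,e\}$ of analogues of reflexivity, transitivity, and the Euclidean property. We prove that consequence for this class is undecidable if and only if
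$$n\ge 2,\qquad |\Phi|\ge 2,\qquad \{r,e\}\subseteq C .$$
With at least two agents and two propositions, consequence for partitional structures over a bounded lattice is undecidable if and only if two of the spaces are incomparable.

Modal logics with decidable validity and undecidable global consequence were found by Spaan (1993), and the product logic $\mathbf K\times\mathbf K$ is a well-known example (Marx 1999). In products, a grid comes from commuting modalities. Here no condition links the agents, and one dimension of the grid comes from the surjectivity of the projections.

Section 2 gives the definitions, and Section 3 compares the two consequence relations. Section 4 presents the undecidability results and Section 5 the decidable cases. Section 6 concludes. Proofs not given in the text are in the appendix.

## 2 Background

Let $\Phi$ be a countable set of primitive propositions. The language $\mathcal L_n(\Phi)$ is generated from $\Phi$ and $\top$ by $\neg$, $\wedge$, and $K_1,\dots,K_n$. We write $\Phi_\varphi$ for the set of primitive propositions in $\varphi$, and $A_i\varphi$ for $K_i\varphi\vee K_i\neg K_i\varphi$. An empty disjunction is $\neg\top$.

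### 2.1 The FH model

We need only awareness that is generated by primitive propositions. An *awareness structure* is then a Kripke structure, with possibility correspondences $R_i$, together with a set $b_i(s)\subseteq\Phi$ for each agent $i$ and state $s$. We read $K_i$ as explicit knowledge: $K_i\varphi$ is true at $s$ if $\Phi_\varphi\subseteq b_i(s)$ and $\varphi$ is true throughout $R_i(s)$.

The class $\mathcal N_n(\Phi)$ consists of the partitional, propositionally determined awareness structures. In these, each $R_i$ is a partition and $b_i$ is constant on its cells.

### 2.2 The HMS model

Throughout, a lattice $(\Delta,\preceq)$ has a least element $\mathbf 0$ and a greatest element $\mathbf 1$. An *HMS frame* over $\Delta$ has disjoint nonempty spaces $S_\alpha$, for $\alpha\in\Delta$. States in $S_\alpha$ have *level* $\alpha$. For $\alpha\preceq\beta$ there is a surjective projection $s\mapsto s|\alpha$ from $S_\beta$ to $S_\alpha$. Projections commute, and are the identity when $\alpha=\beta$. For $B\subseteq S_\alpha$, let $B^\uparrow$ be the set of states that project into $B$.

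Each agent has a possibility correspondence $\mathcal K_i$ satisfying three conditions.

- *Confinedness.* If $s\in S_\beta$, then $\mathcal K_i(s)\subseteq S_\alpha$ for some $\alpha\preceq\beta$. We denote this $\alpha$ by $\mathrm{aw}_i(s)$, taking $\mathrm{aw}_i(s)=\beta$ if $\mathcal K_i(s)=\emptyset$.
- *Projections preserve knowledge* (PPK). If $\alpha\preceq \mathrm{aw}_i(s)$, then $\mathcal K_i(s|\alpha)=\mathcal K_i(s)|\alpha$.
- *Projections preserve ignorance* (PPI). $\mathcal K_i(s)^\uparrow\subseteq\mathcal K_i(s|\alpha)^\uparrow$.

Three further conditions are optional. They are generalized reflexivity and the two halves of stationarity.

- $(r)$ $\ s|\mathrm{aw}_i(s)\in\mathcal K_i(s)$.
- $(t)$ If $u\in\mathcal K_i(s)$, then $\mathcal K_i(u)\subseteq\mathcal K_i(s)$.
- $(e)$ If $u\in\mathcal K_i(s)$, then $\mathcal K_i(u)\supseteq\mathcal K_i(s)$.

A frame satisfying all three is *partitional*. These are the frames that HMS study.

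An *HMS structure* adds to a frame a level $\ell(p)$ and a set $\pi(p)\subseteq S_{\ell(p)}$ for each $p\in\Phi$. A formula $\varphi$ is *defined* on $S_\alpha$ if $\ell(p)\preceq\alpha$ for all $p\in\Phi_\varphi$. A formula can be true at $s$ only if it is defined there. For defined formulas, $p$ is true if $s|\ell(p)\in\pi(p)$, the Boolean clauses are classical, and $K_i\varphi$ is true if $\varphi$ is true throughout $\mathcal K_i(s)$. We write $s\models\varphi$ for truth.

The class $\mathcal H_n^C(\Phi)$ consists of the structures with $\Delta=2^\Phi$ and $\ell(p)=\{p\}$ that satisfy the conditions in $C$. Our definition makes explicit that projections preserve the values of primitive propositions, which Halpern and Rêgo use in their Lemma C.1. The class $\mathcal P_n(\Delta,\Phi)$ consists of all partitional structures over $\Delta$, with $\ell$ arbitrary.

**Lemma 2.1.**

(a) *Given confinedness, PPK and PPI together are equivalent to*
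$$\mathcal K_i(s|\alpha)=\mathcal K_i(s)\,|\,(\mathrm{aw}_i(s)\wedge\alpha)\quad\text{for all } s\in S_\beta \text{ and } \alpha\preceq\beta. \tag{P}$$

(b) *If $\varphi$ is defined at $s|\alpha$, then $s\models\varphi$ iff $s|\alpha\models\varphi$.*

(c) *Conditions $(r)$ and $(e)$ together imply $(t)$.*

### 2.3 Consequence

An HMS structure is a *model* of $\varphi$ if $\varphi$ is weakly valid in it, that is, true wherever it is defined. By Lemma 2.1(b) and surjectivity, this holds iff $\varphi$ is true throughout $S_{\mathbf 1}$. A Kripke or awareness structure is a model of $\varphi$ if $\varphi$ is true at all its states.

We say that $\varphi$ is a *consequence* of a set $\Gamma$ in a class $\mathcal X$ if every model of $\Gamma$ in $\mathcal X$ is a model of $\varphi$. The *consequence problem* asks this for a given premise $\gamma$ and formula $\varphi$. A *countermodel* is a model of $\gamma$ that is not a model of $\varphi$.

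We use the following case of known results on regular grammar logics with converse (Demri and de Nivelle 2005; Nguyen and Szałas 2011).

**Fact 2.2.** *For each $n$, and each combination of reflexivity, transitivity, and the Euclidean property, the consequence problem for ordinary Kripke structures is in EXPTIME.*

## 3 A Comparison of the Consequence Relations

On the FH side, a routine translation to Kripke structures settles the problem.

**Proposition 3.1.** *The consequence problem for $\mathcal N_n(\Phi)$ is in EXPTIME.*

Without premises, $\mathcal N_n(\Phi)$ and $\mathcal H_n^{rte}(\Phi)$ have the same consequences (Halpern and Rêgo 2008, Corollary 3.3). With a premise, they can differ even for one agent.

**Example 3.2.** Let $p$ say that the report is delivered, and $q$ that there is a lawsuit. Take the premise $p\Rightarrow Aq$. In $\mathcal N_1(\{p,q\})$ it has the consequence
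$$Ap\wedge\neg Aq\Rightarrow K\neg p .$$
Indeed, if the agent is unaware of $q$, then she is unaware of $q$ throughout her cell, so $p$ is false throughout her cell.

Here is an HMS countermodel. The top space is $\{s,u,v\}$, with $q$ true everywhere and $p$ true only at $v$. The projection to $S_{\{p\}}$ identifies just $s$ and $u$. The projection to $S_{\{q\}}$ identifies just $u$ and $v$. The space $S_\emptyset$ is a singleton. Put $\mathcal K(u)=\mathcal K(v)=\{u,v\}$ and $\mathcal K(s)=S_{\{p\}}$, and define $\mathcal K$ on the lower spaces by (P). This is a partitional model of the premise, and $s\models Ap\wedge\neg Aq\wedge\neg K\neg p$. ∎

The HMS verdict is the natural one: the buyer cannot use her own unawareness as evidence that no report came. Galanis (2013) has a related concern with agents who miss connections between propositions, but he weakens the HMS conditions, while we keep them.

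The example is consistent with the Halpern–Rêgo translation, which turns states of the lower spaces into FH states, where a premise may fail. Translations that keep only the top space need more care. That of Belardinelli and Schipper (2023) uses a compatible partition for implicit knowledge, and our example admits none. Belardinelli and Rendsvig (2021) relate a top state $s$ to the top states in $\mathcal K_i(s)^\uparrow$. In our example this relation is not symmetric, contrary to Proposition 19 of their arXiv version. The agreement on valid formulas is unaffected.

The usual axiom system captures the HMS consequence relation. Let $\mathcal U_n$ be the multi-agent Modica–Rustichini system, as presented by Halpern and Rêgo. Its rules are modus ponens and

> RE$_{sa}$: from $\varphi\Leftrightarrow\psi$ infer $K_i\varphi\Leftrightarrow K_i\psi$, provided that $\Phi_\varphi=\Phi_\psi$.

All we need to know about its axioms is that its theorems are exactly the formulas weakly valid in $\mathcal H_n^{rte}(\Phi)$ (HMS 2008; Halpern and Rêgo 2008, Corollary 3.4). Write $\Gamma\vdash\varphi$ if $\varphi$ is provable when the formulas in $\Gamma$, but not their substitution instances, are added as axioms.

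**Theorem 3.3.** *$\Gamma\vdash\varphi$ iff $\varphi$ is a consequence of $\Gamma$ in $\mathcal H_n^{rte}(\Phi)$.*

The proof adapts the canonical model of HMS (2008), whose strong completeness theorem concerns premises true at a single state.

## 4 Undecidability

**Theorem 4.1.** *Let $n\ge2$, and let $p,q\in\Phi$ be distinct. Let $\mathcal X$ be either $\mathcal H_n^{rte}(\Phi)$ or $\mathcal P_n(\Delta,\Phi)$, where $\Delta$ is not a chain.*

(a) *There is a formula $\gamma\in\mathcal L_2(\{p,q\})$, independent of $\mathcal X$, whose set of consequences in $\mathcal X$ is r.e.-hard, even when restricted to $\mathcal L_2(\{p,q\})$.*

(b) *The following subsets of $\mathcal L_2(\{p,q\})$ are recursively inseparable: the formulas with no model in $\mathcal X$, and the formulas with a model in $\mathcal X$ all of whose spaces are finite.*

The mechanism is visible in Example 3.2. At $s$, the agent considers a $p$-state possible. By surjectivity, this state is the projection of a top state $v$, where the premise makes the agent aware of $q$. By (P) and stationarity, $\mathcal K(v)$ projects onto $\mathcal K(s)$. By $(r)$, it therefore contains a state $u$ with $u|\{p\}=s|\{p\}$. Thus a premise can demand a second state that agrees with a given one on every formula about $p$, but differs from it on formulas about $q$.

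With two agents, the formulas about $p$ that hold at a state can describe an infinite row of tiles, and those about $q$ can describe the next row. We keep the $q$-row and demand a new $p$-row above it. We then keep that row and demand a new $q$-row, and so on. The main work is to build an HMS structure that meets all these demands at once, over an arbitrary lattice that is not a chain.

Theorems 3.3 and 4.1(a) give the following.

**Corollary 4.2.** *For some $\gamma\in\mathcal L_2(\{p,q\})$, the set of formulas derivable from $\gamma$ in $\mathcal U_2$ is r.e.-complete.*

Restricting to finite structures does not help.

**Corollary 4.3.** *In $\mathcal H_2^{rte}(\{p,q\})$:*

(a) *some formula has a model but no finite model;*

(b) *among formulas with a finite model, the size of the smallest one has no computable bound;*

(c) *consequence over the finite structures is not r.e.*

**Proof.** The set $F$ of formulas with a finite model is r.e., and by Theorem 4.1(b) it is not recursive. This gives (b). The complement of $F$ is not r.e., and it consists of the premises that have $\neg\top$ as a consequence over finite structures. This gives (c). By Theorem 3.3, the set of formulas with no model is r.e., so it is not the complement of $F$. This gives (a). ∎

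Halpern and Rêgo also study strong validity, that is, truth at all states, in a language with a nonstandard implication. In that language, $\varphi$ is weakly valid in a structure iff $\neg(\varphi=0)$ is strongly valid in it. So for $n\ge2$ and $|\Phi|\ge2$, the strong version of the consequence problem for $\mathcal H_n^{rte}(\Phi)$ is undecidable too.

## 5 The Decidable Cases

Every hypothesis of Theorem 4.1 is needed. We start with the conditions on knowledge.

**Theorem 5.1.** *If $\{r,e\}\not\subseteq C$, then the consequence problem for $\mathcal H_n^C(\Phi)$ is in EXPTIME.*

Next we consider the number of agents.

**Theorem 5.2.** *The consequence problem for $\mathcal H_1^{rte}(\Phi)$ is in coNP.*

Finally, we consider the lattice.

**Theorem 5.3.** *For every $n$, the consequence problem is decidable for $\mathcal P_n(\Delta,\Phi)$ if $\Delta$ is a chain, and for $\mathcal H_n^{rte}(\Phi)$ if $|\Phi|\le1$.*

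Over a finite chain, the projections form a forest of bounded height, so the alternation between two projections used in Section 4 is unavailable. Combining these theorems with Theorem 4.1 and Lemma 2.1(c) gives the classification.

**Corollary 5.4.**

(a) *The consequence problem for $\mathcal H_n^C(\Phi)$ is undecidable iff $n\ge2$, $|\Phi|\ge2$, and $\{r,e\}\subseteq C$.*

(b) *For $n\ge2$ and $|\Phi|\ge2$, the consequence problem for $\mathcal P_n(\Delta,\Phi)$ is decidable iff $\Delta$ is a chain.*

## 6 Conclusion

Partitional HMS structures and their FH counterparts agree on valid formulas, but not on what follows from a modeler's assumptions. With two agents and two incomparable spaces, no algorithm can tell whether such assumptions have a partitional HMS model. We have not determined the complexity of the problem over chains. The running time of our procedure is a tower of exponentials whose height grows with the number of relevant levels, and we do not know whether that is necessary.

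## A Proofs of Theorems

### A.1 Basic properties

**Proof of Lemma 2.1.** (a) Clearly (P) implies PPK and PPI. For the converse, if $\mathcal K_i(s)=\emptyset$, then (P) is an instance of PPK. Otherwise, let $\mu=\mathrm{aw}_i(s)\wedge\alpha$. By PPI and confinedness, $\mathcal K_i(s|\alpha)$ is nonempty and its level $\nu$ satisfies $\nu\preceq\mu$. By PPK, $\mathcal K_i(s|\mu)=\mathcal K_i(s)|\mu\subseteq S_\mu$. So PPI at $s|\alpha$ gives $\mu\preceq\nu$. Hence $\nu=\mu$, and PPK at $s|\alpha$ gives $\mathcal K_i(s|\alpha)=\mathcal K_i(s|\mu)=\mathcal K_i(s)|\mu$.

(b) We use induction on $\varphi$. Only the case $K_i\psi$ needs an argument. If $\mathcal K_i(s)=\emptyset$, the formula is true at both states. Otherwise, since $\psi$ is defined at level $\alpha$, it is defined at level $\mathrm{aw}_i(s)$ iff it is defined at level $\mathrm{aw}_i(s)\wedge\alpha$. If it is defined at neither, $K_i\psi$ is true at neither state. If it is defined at both, apply (P) and the induction hypothesis.

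(c) Let $u\in\mathcal K_i(s)$ and $s'=s|\mathrm{aw}_i(s)$. By $(r)$ and $(e)$, $s'\in\mathcal K_i(u)$. By $(e)$ and PPK, $\mathcal K_i(u)\subseteq\mathcal K_i(s')=\mathcal K_i(s)$. ∎

### A.2 Derivability and consequence

**Proof of Theorem 3.3.** In any structure, modus ponens preserves truth throughout the top space. If $\varphi\Leftrightarrow\psi$ is weakly valid in the structure and $\Phi_\varphi=\Phi_\psi$, then $\varphi$ and $\psi$ are true at the same states, and hence so are $K_i\varphi$ and $K_i\psi$. This proves soundness.

For completeness, suppose that $\Gamma\nvdash\varphi$. Let $\Lambda$ be the set of formulas derivable from $\Gamma$. It contains all formulas weakly valid in $\mathcal H_n^{rte}(\Phi)$. Let $S_\Psi$ consist of the sets $W\cap\mathcal L_n(\Psi)$, where $W$ is a maximal propositionally consistent extension of $\Lambda$. Projections are given by intersection with the smaller language, and are surjective. Let $\pi(p)=\{s\in S_{\{p\}}:p\in s\}$, and define
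$$\kappa_i(s)=\{\psi:K_i\psi\in s\},\qquad B_i(s)=\{p:p\vee\neg p\in\kappa_i(s)\},$$
$$\mathcal K_i(s)=\{u\in S_{B_i(s)}:\kappa_i(u)=\kappa_i(s)\}.$$

Fix $i$ and $s$, and write $B=B_i(s)$. The formula $K_i\psi\Rightarrow K_i(p\vee\neg p)$ is weakly valid for $p\in\Phi_\psi$, so $\kappa_i(s)\subseteq\mathcal L_n(B)$. Hence $s|B\in\mathcal K_i(s)$, which is $(r)$. Confinedness is clear. Conditions $(t)$ and $(e)$ hold because $\kappa_i(s)$ determines $\mathcal K_i(s)$.

The formula $\bigwedge_{p\in\Phi_\psi}K_i(p\vee\neg p)\Rightarrow K_i(\psi\vee\neg\psi)$ is also weakly valid. For $\psi\in\Lambda$, we may apply RE$_{sa}$ to $\psi\Leftrightarrow(\psi\vee\neg\psi)$. It follows that $\Lambda\cap\mathcal L_n(B)\subseteq\kappa_i(s)$. We use this to prove:

> $(*)$ If a nonempty set $\Theta\subseteq\mathcal L_n(B)$ is contained in no member of $\mathcal K_i(s)$, then $K_i\neg\theta\in s$ for some conjunction $\theta$ of members of $\Theta$.

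Let $I$ consist of the formulas $K_i\psi$ and $\neg K_i\psi$ in $s\cap\mathcal L_n(B)$. A maximal consistent extension of $\Lambda\cup I\cup\Theta$ would give a member of $\mathcal K_i(s)$ containing $\Theta$. So $\iota\Rightarrow\neg\theta$ is in $\Lambda$ for some conjunctions $\iota$ from $I$ and $\theta$ from $\Theta$. Thus $K_i(\iota\Rightarrow\neg\theta)\in s$. By stationarity, $\iota\wedge K_i(\iota\Rightarrow\neg\theta)\Rightarrow K_i\neg\theta$ is weakly valid. This proves $(*)$.

We now check (P). We have $\kappa_i(s|\Psi)=\kappa_i(s)\cap\mathcal L_n(B\cap\Psi)$, so $\mathcal K_i(s)|(B\cap\Psi)\subseteq\mathcal K_i(s|\Psi)$. Suppose that $u\in\mathcal K_i(s|\Psi)$ is contained in no member of $\mathcal K_i(s)$. By $(*)$, $K_i\neg\theta\in s$ for some $\theta\in u$. Then $K_i\neg\theta\in u$, so $\neg\theta\in u$, a contradiction. Thus the structure is in $\mathcal H_n^{rte}(\Phi)$.

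Finally, we show by induction that $s\models\psi$ iff $\psi\in s$, for $s\in S_\Psi$ and $\psi\in\mathcal L_n(\Psi)$. Consider $K_i\chi$. If $\chi\notin\mathcal L_n(B)$, then $K_i\chi$ is neither true at $s$ nor in $s$. Suppose that $\chi\in\mathcal L_n(B)$. If $K_i\chi\in s$, then every member of $\mathcal K_i(s)$ contains $K_i\chi$, and hence $\chi$. If $K_i\chi\notin s$, then $(*)$ with $\Theta=\{\neg\chi\}$ gives a member containing $\neg\chi$.

So the structure is a model of $\Gamma$. Since $\varphi\notin\Lambda$, it is not a model of $\varphi$. ∎

### A.3 Undecidability

A *tile system* is a finite set $T$ with relations $H,V\subseteq T^2$. A *tiling* is a map $\tau:\mathbb Z^2\to T$ such that $\tau(z,y)\,H\,\tau(z+1,y)$ and $\tau(z,y)\,V\,\tau(z,y+1)$ for all $z,y$. It is *periodic* if it has both a horizontal and a vertical period. A *word* is a finite nonempty sequence of tiles in which consecutive tiles are related by $H$. It *occurs* in $\tau$ if it is a segment of a row.

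We use two classical facts.

- **(T1)** For some tile system, the set of words that occur in no tiling is r.e.-hard.
- **(T2)** The tile systems with no tiling and those with a periodic tiling are recursively inseparable (Gurevich and Koryakov 1972).

Fact (T1) comes from Wang's simulation of Turing machines; see Robinson (1971). Take tiles that force successive rows to be successive configurations of a universal machine, with nothing allowed above a halting state. Add separate tiles for an initial row, and a blank tile to fill the half-plane below it. The initial tiles include a left filler, which admits only itself on its left, and a similar right filler. An initial configuration enclosed by the two fillers then occurs in a tiling iff the machine does not halt on it.

Replacing $T$ by $T\times\mathbb Z_4\times\mathbb Z_4$, we may assume that tile systems are *graded*. This means that each tile has a column number and a row number modulo 4, that $H$ adds 1 to the column number and preserves the row number, and that $V$ does the opposite. Both facts remain true for graded systems.

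#### The premise

Let $P_i\varphi$ abbreviate $K_i\neg K_i\neg\varphi$. In a partitional structure, $s\models P_i\varphi$ iff $\varphi$ is true at some state of $\mathcal K_i(s)$. Put $\Diamond=P_2P_1P_2$ and $\Box=\neg\Diamond\neg$. Call $s_3$ a *successor* of $s$ if there are states with $s_1\in\mathcal K_2(s)$, $s_2\in\mathcal K_1(s_1)$, and $s_3\in\mathcal K_2(s_2)$. Then $s\models\Diamond\varphi$ iff $\varphi$ is true at a successor of $s$.

Fix a graded tile system. The *labels* are the tiles and two further symbols, $+$ and $-$. Identify them with $1,\dots,m$. In the spirit of Halpern (1995), we code all the labels with a single primitive proposition. For $x\in\{p,q\}$ and $1\le d\le m$, let
$$\delta_0(x)=\Diamond\Box x,\qquad \delta_{j+1}(x)=\neg x\wedge\Diamond\delta_j(x),$$
$$\lambda_d(x)=x\wedge\neg\delta_0(x)\wedge\Diamond\delta_d(x)\wedge\neg\Diamond\delta_{d-1}(x).$$

For a tile $a$, let $x(a)$ be $p$ if its row number is even and $q$ otherwise. Put $[a]=\lambda_a(x(a))$. For words, define $\theta_a=[a]$ and $\theta_{aw}=[a]\wedge\Diamond\theta_w$. Each $\theta_w$ contains exactly one primitive proposition.

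Write $H^+=H$ and $H^-=H^{-1}$, and similarly for $V$. Let $\gamma_T$ be the conjunction of the following formulas, for all tiles $a$ and all $d\in\{+,-\}$.

- **G1.** $\Diamond^{m+3}\bigvee\{[b]:x(b)=p\}$.
- **G2.** $[a]\Rightarrow\Diamond\bigvee\{[a']:a\,H^d\,a'\}$.
- **G3.** $[a]\Rightarrow\Diamond\lambda_d(x(a))$.
- **G4.** $\lambda_d(x(a))\Rightarrow K_2K_1K_2\big([a]\Rightarrow\bigvee\{[b]:a\,V^d\,b\}\big)$.
- **G5.** For all $b$ and $a'$ with $a\,V^d\,b$ and $a\,H\,a'$:
$$[a]\wedge[b]\Rightarrow K_2\Big(P_1P_2[a']\Rightarrow K_1K_2\big([a']\Rightarrow\textstyle\bigvee\{[b']:b\,H\,b',\ a'\,V^d\,b'\}\big)\Big).$$

#### From structures to tilings

Say that a word $w$ is *realized* in a structure if $\theta_w$ is true at some state.

**Lemma A.1.** *In a partitional model of $\gamma_T$, over any lattice, some word is realized, and every realized word occurs in a tiling.*

**Proof.** Each conjunct of $\gamma_T$ is true throughout the top space, and hence wherever it is defined. By G1, some word of length one is realized.

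We need a symmetry property for formulas $\psi$ and $\chi$ with the same primitive propositions:

> (S) If $\psi\wedge\Diamond\chi$ is true at some state, then $\chi\wedge\Diamond\psi$ is true at some state.

Suppose that $s\models\psi\wedge P_i\chi$, and choose $u\in\mathcal K_i(s)$ with $u\models\chi$. Then $\psi$ is defined on $\mathcal K_i(s)$, so it is true at $s|\mathrm{aw}_i(s)$. This state lies in $\mathcal K_i(s)=\mathcal K_i(u)$. Hence $u\models\chi\wedge P_i\psi$. Three applications of this observation give (S).

Let $w$ be realized, and let $a$ be its first tile.

*Horizontal extension.* The truth of $\theta_w$ is witnessed by a chain of successors. Applying G2 with $d=+$ at the end of the chain shows that some word $wa'$ is realized. Applying G2 with $d=-$ at its start, and then (S), shows that some word $a'w$ is realized.

*Vertical extension.* Fix $d\in\{+,-\}$. By G3 and (S), $\lambda_d(x(a))\wedge\Diamond\theta_w$ is true at some state. By surjectivity and Lemma 2.1(b), it is true at a top state, where G4 is defined and so true. Hence some state satisfies $\theta_w\wedge[b]$ for a tile $b$ with $a\,V^d\,b$.

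We claim that any state $s$ satisfying $\theta_w\wedge[b]$, where $a\,V^d\,b$, also satisfies $\theta_{w'}$ for some word $w'$ of the same length that starts with $b$ and has $w_j\,V^d\,w'_j$ for all $j$. We use induction on the length of $w$. The case of length one is trivial.

Let $w=av$, where $v$ starts with $a'$. Choose $s_1\in\mathcal K_2(s)$, $s_2\in\mathcal K_1(s_1)$, and $s_3\in\mathcal K_2(s_2)$ with $s_3\models\theta_v$. Since $x(a)\ne x(b)$, both $p$ and $q$ are defined at $s$, so G5 is true there. As $s_1\models P_1P_2[a']$, we get $s_3\models[b']$ for some $b'$ with $b\,H\,b'$ and $a'\,V^d\,b'$. The induction hypothesis at $s_3$ gives a word $v'$ starting with $b'$, and we take $w'=bv'$. This proves the claim.

We can now extend $w$ by any number of tiles on both sides, and then stack any number of realized words above and below it. So $w$ lies at the center of arbitrarily large correctly tiled rectangles. By König's lemma, it occurs in a tiling. ∎

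#### From tilings to structures

**Lemma A.2.** *Let $n\ge2$, let $\alpha,\beta\in\Delta$ be incomparable, and let $\tau$ be a tiling. Then $\gamma_T$ has a partitional model over $\Delta$, with $\ell(p)=\alpha$ and $\ell(q)=\beta$, that realizes every word occurring in $\tau$. If $\tau$ is periodic, all spaces of the model can be taken to be finite.*

**Proof.** Translate $\tau$ so that $\tau(z,y)$ has column number $z$ and row number $y$ modulo 4. If $\tau$ is periodic, let $Z=\mathbb Z_N$, where $N$ is a positive multiple of 4 and a period in both directions. Otherwise, let $Z=\mathbb Z$. We regard $\tau$ as a map on $Z^2$. For $y\in Z$, let $x_y$ be $p$ if $y$ is even and $q$ otherwise.

*Step 1: sheets.* The model has a sheet for each $k\in Z$, which carries rows $k$ and $k+1$. Define a symmetric map $\sigma:Z^2\to\Delta$ by
$$\sigma(k,k)=\mathbf 1,\qquad \sigma(y-1,y)=\ell(x_y),\qquad \sigma(j,k)=\alpha\wedge\beta\ \text{ in all other cases.}$$
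Then
$$\sigma(j,k)\wedge\sigma(k,l)\preceq\sigma(j,l). \tag{1}$$
This is trivial if two of the indices coincide. If they are distinct, the two values on the left are not both $\alpha$ and not both $\beta$. Their meet is therefore $\alpha\wedge\beta$, the least value of $\sigma$.

For $\eta\in\Delta$, write $j\approx_\eta k$ if $\eta\preceq\sigma(j,k)$. By (1), this is an equivalence relation, and it gets coarser as $\eta$ decreases. Since $\alpha$ and $\beta$ are incomparable, $\approx_{\mathbf 1}$ is equality, and the classes of $\approx_{\ell(x)}$ are the pairs $\{y-1,y\}$ with $x_y=x$.

*Step 2: a graph.* Let $G$ be the following undirected graph. It has *hubs* $c_z$ and $g_{z,j}$, for $z,j\in Z$. The hub $c_z$ is joined to $c_{z+1}$ and to every $g_{z,j}$. Each hub $v$ also has its own *tail*, a path $v^1,\dots,v^{m+2}$ with $v^1$ joined to $v$.

The hub $g_{z,j}$ and its tail are *owned* by $j$. The other vertices have no owner. An edge is owned by $j$ if one of its ends is. No edge has two owners.

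A *flag* is a pair $(v,\epsilon)$ consisting of a vertex and an edge at that vertex. Each agent partitions the flags into *cells*. A cell of agent 1 consists of the two flags of an edge. A cell of agent 2 consists of all flags of a vertex. For other agents, cells are singletons. A cell is owned by $j$ if the vertex of one of its flags is. Again, no cell has two owners.

*Step 3: the frame.* The states of level $\eta$ are the expressions $\langle v,\epsilon,k\rangle_\eta$, where $(v,\epsilon)$ is a flag, $k\in Z$, and $v$ either has no owner or has an owner $j\approx_\eta k$. We identify $\langle v,\epsilon,k\rangle_\eta$ with $\langle v,\epsilon,k'\rangle_\eta$ if $k\approx_\eta k'$. We say that this state lies *over* $v$. If $Z$ is finite, so is each space.

Projection lowers the subscript. It is well defined because the equivalence gets coarser. It is surjective because, when $v$ has an owner, we can take $k$ to be that owner.

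Let $s=\langle v,\epsilon,k\rangle_\eta$, and let $Q$ be agent $i$'s cell containing $(v,\epsilon)$. Put $\mu=\eta\wedge\sigma(k,j)$ if $Q$ is owned by $j$, and $\mu=\eta$ if $Q$ has no owner. Define
$$\mathcal K_i(s)=\{\langle v',\epsilon',k\rangle_\mu:(v',\epsilon')\in Q\}.$$
These expressions are states, since $k\approx_\mu j$ when $Q$ is owned by $j$. The definition does not depend on the representative $k$: if $k\approx_\eta k'$, then (1) gives $\eta\wedge\sigma(k,j)=\eta\wedge\sigma(k',j)$, and $k\approx_\mu k'$.

Confinedness and $(r)$ are immediate. Applying the definition at a member of $\mathcal K_i(s)$ gives the same $Q$ and the same $\mu$, so $(t)$ and $(e)$ hold. Replacing $\eta$ by $\eta'\preceq\eta$ replaces $\mu$ by $\mu\wedge\eta'$, so (P) holds. Thus we have a partitional frame. Note that $\mathcal K_2$ never lowers the level.

*Step 4: the valuation.* For $y\in Z$, let $G_y$ be the subgraph induced by the vertices that have no owner or are owned by $y-1$ or $y$. Label its hubs as follows:
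$$c_z\mapsto\tau(z,y),\qquad g_{z,y}\mapsto +,\qquad g_{z,y-1}\mapsto -.$$
For each hub $v$ with label $d$, make $x_y$ false at $v^1,\dots,v^d$. Make it true at all other vertices. We view $G_y$ as an ordinary Kripke structure for $\Diamond$, in which each vertex sees itself and its neighbors.

Write $x=x_y$. In $G_y$, on the tail of a hub with label $d$, the formula $\delta_0(x)$ holds at $v^h$ iff $h>d$. For $j\ge1$, the formula $\delta_j(x)$ holds at $v^h$ iff $d-j<h\le d$. No $\delta_j(x)$ holds at a hub. So $x\wedge\neg\delta_0(x)$ holds exactly at the hubs, and a hub with label $d$ satisfies $\Diamond\delta_j(x)$ iff $j\ge d$. Therefore $\lambda_d(x)$ holds exactly at the hubs with label $d$.

For $x\in\{p,q\}$, a state $\langle v,\epsilon,k\rangle_{\ell(x)}$ determines the unique $y\in\{k,k+1\}$ with $x_y=x$, and $v$ is a vertex of $G_y$. Put the state in $\pi(x)$ iff $x$ is true at $v$ in $G_y$. Other primitive propositions can be given any level and valuation.

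Consider the successors of this state. The first $\mathcal K_2$-step selects any edge at $v$. If that edge is in $G_y$, the $\mathcal K_1$-step stays at level $\ell(x)$ and moves to either end of the edge. If not, the edge has an owner $j\not\approx_{\ell(x)}k$, and the step drops to a level strictly below $\ell(x)$, where $x$ is undefined. The last step selects any flag of the vertex reached. Since $G_y$ has no isolated vertex, induction on formulas gives:

> (2) A formula built from $x$ by Boolean connectives and $\Diamond$ is true at $\langle v,\epsilon,k\rangle_{\ell(x)}$ iff it is true at $v$ in $G_y$.

In particular, every word occurring in $\tau$ is realized.

*Step 5: the premise holds.* Each instance of G1, G2, and G3 contains only one primitive proposition, so by (2) we can check it in the graphs $G_y$. Every vertex of $G_y$ is within distance $m+3$ of some $c_z$, which gives G1. The hub $c_z$ is adjacent to $c_{z+1}$ and $c_{z-1}$, which gives G2. It is also adjacent to $g_{z,y}$ and $g_{z,y-1}$, which gives G3.

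We check G4 and G5 at a top state $s=\langle v,\epsilon,k\rangle_{\mathbf 1}$. Here $v$ has no owner or is owned by $k$. By (2) and Lemma 2.1(b):

- $s\models[a]$ iff, for some $z$, $v=c_z$ and $a\in\{\tau(z,k),\tau(z,k+1)\}$;
- $s\models\lambda_+(x)$ iff $v$ is some $g_{z,k}$ and $x=x_k$;
- $s\models\lambda_-(x)$ iff $v$ is some $g_{z,k}$ and $x=x_{k+1}$.

Put $(y,y')=(k,k+1)$ if $d=+$, and $(y,y')=(k+1,k)$ if $d=-$. Then $\tau(z,y)\,V^d\,\tau(z,y')$ for all $z$.

For G4, suppose that $s\models\lambda_d(x(a))$. Then $v=g_{z,k}$ for some $z$, and $x(a)=x_y$. All edges at $v$ are owned by $k$. So every successor of $s$ is a top state with index $k$, lying over $v$, $v^1$, or $c_z$. If such a state satisfies $[a]$, then it lies over $c_z$ and $a=\tau(z,y)$. It then satisfies $[\tau(z,y')]$, as required.

For G5, suppose that $s\models[a]\wedge[b]$, where $a\,V^d\,b$ and $a\,H\,a'$. Then $v=c_z$ for some $z$, and the row numbers force $a=\tau(z,y)$ and $b=\tau(z,y')$. Suppose that $s_1=\langle c_z,\epsilon',k\rangle_{\mathbf 1}\in\mathcal K_2(s)$ satisfies $P_1P_2[a']$. Projecting to level $\ell(x_y)$, we see that an end of $\epsilon'$ has label $a'$ in $G_y$. The column numbers force this end to be $c_{z+1}$, so $a'=\tau(z+1,y)$.

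The edge $\epsilon'$ thus has no owner. Every state reached from $s_1$ by $\mathcal K_1$ and then $\mathcal K_2$ is therefore a top state with index $k$, lying over $c_z$ or $c_{z+1}$. Those that satisfy $[a']$ lie over $c_{z+1}$, and so satisfy $[b']$ for $b'=\tau(z+1,y')$. Since $b\,H\,b'$ and $a'\,V^d\,b'$, G5 holds. ∎

**Proof of Theorem 4.1.** Lemma A.2 supplies models in $\mathcal X$. For $\mathcal H_n^{rte}(\Phi)$, take $\alpha=\{p\}$ and $\beta=\{q\}$. By Lemmas A.1 and A.2, $\neg\theta_w$ is a consequence of $\gamma_T$ in $\mathcal X$ iff $w$ occurs in no tiling. With (T1), this proves (a).

If $T$ has no tiling, then $\gamma_T$ has no model, by Lemma A.1. If $T$ has a periodic tiling, then $\gamma_T$ has a model with finite spaces, by Lemma A.2. With (T2), this proves (b). ∎

### A.4 Reductions to awareness structures

Fix an instance $\gamma,\varphi$, and let $\Phi_0=\Phi_\gamma\cup\Phi_\varphi$. A *$C$-structure* is an awareness structure over $\Phi_0$ whose correspondences $R_i$ are reflexive, transitive, or Euclidean as specified by $C$, and which satisfies two further conditions:

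- (i) if $R_i(s)=\emptyset$, then $b_i(s)=\Phi_0$;
- (ii) if $C\cap\{t,e\}\ne\emptyset$ and $u\in R_i(s)$, then $b_i(s)\subseteq b_i(u)$.

**Lemma A.3.** *Whether some $C$-structure is a countermodel can be decided in exponential time.*

**Proof.** For each $i$ and $p\in\Phi_0$, take a new proposition $\hat p_i$, meaning that $p\in b_i(s)$. Translate $K_i\psi$ recursively as $K_i\psi^*\wedge\bigwedge_{p\in\Phi_\psi}\hat p_i$, where $\psi^*$ is the translation of $\psi$. Add the premises $K_i\neg\top\Rightarrow\hat p_i$ for (i) and, when (ii) applies, $\hat p_i\Rightarrow K_i\hat p_i$. This is a polynomial reduction to the problem of Fact 2.2. ∎

The $\{r,t,e\}$-structures are exactly the members of $\mathcal N_n(\Phi_0)$, so Lemma A.3 proves **Proposition 3.1**.

**Lemma A.4.** *If some $C$-structure is a countermodel, then so is some member of $\mathcal H_n^C(\Phi)$.*

**Proof.** We use the product construction of Halpern and Rêgo (2008, Theorem 3.2(b)). Let $S_\Psi$ consist of the pairs $(s,\Psi)$, with the obvious projections and valuation. Propositions outside $\Phi_0$ are false wherever defined. Put
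$$\mathcal K_i(s,\Psi)=R_i(s)\times\{\Psi\cap b_i(s)\}.$$
Confinedness and (P) are immediate. Reflexivity gives $(r)$. By (ii), transitivity gives $(t)$ and the Euclidean property gives $(e)$.

By induction, if $\Phi_\psi\subseteq\Psi\cap\Phi_0$, then $\psi$ is true at $(s,\Psi)$ iff it is true at $s$. For $K_i\chi$ there are three cases. If $R_i(s)=\emptyset$, both sides hold, by (i). If $R_i(s)\ne\emptyset$ and $\Phi_\chi\not\subseteq b_i(s)$, both fail. Otherwise, the induction hypothesis applies. ∎

For the converse, we may assume that $\Phi=\Phi_0$, by discarding the spaces $S_\Psi$ with $\Psi\not\subseteq\Phi_0$.

**Lemma A.5.** *Let $\{r,e\}\not\subseteq C$ and $M\in\mathcal H_n^C(\Phi_0)$. The top space of $M$ carries a $C$-structure such that*
$$b_i(s)=\mathrm{aw}_i(s)\quad\text{and}\quad R_i(s)|\mathrm{aw}_i(s)=\mathcal K_i(s). \tag{3}$$
*Each top state satisfies the same formulas in this structure as in $M$.*

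**Proof.** Keep the truth values of primitive propositions at the top states. Given (3), condition (i) holds by our convention for $\mathrm{aw}_i$. The last assertion then follows by induction, using Lemma 2.1(b) and the three cases in the proof of Lemma A.4. It remains to define $R_i$. Fix $i$. Below, $s,u,v$ are top states and $A=\mathrm{aw}_i(s)$.

*Case 1: $e\notin C$.* Put $R_i(s)=\{u:u|A\in\mathcal K_i(s)\}$. Surjectivity gives (3), and $(r)$ gives reflexivity. Suppose that $(t)$ holds and $u\in R_i(s)$. Then $\mathcal K_i(u|A)\subseteq\mathcal K_i(s)\subseteq S_A$, so $\mathrm{aw}_i(u|A)=A$. By (P), $A\subseteq\mathrm{aw}_i(u)$, which is (ii). If $v\in R_i(u)$, then
$$v|A\in\mathcal K_i(u)|A=\mathcal K_i(u|A)\subseteq\mathcal K_i(s),$$
so $R_i$ is transitive.

*Case 2: $e\in C$ and $r\notin C$.* A *cluster* is a nonempty set $Q$ of states each of which has possibility set $Q$. Distinct clusters are disjoint. By (P), a projection of a cluster is a cluster.

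Every nonempty $\mathcal K_i(s)$ lies in a cluster. To see this, take $s'\in\mathcal K_i(s)$ and $Q=\mathcal K_i(s')$. By $(e)$, $s'\in\mathcal K_i(s)\subseteq Q$. If $s''\in Q$, then $(e)$ gives $\mathcal K_i(s'')\supseteq Q\ni s'$, and so, by $(e)$ again, $Q\supseteq\mathcal K_i(s'')$. Thus $Q$ is a cluster. If $(t)$ holds, then $\mathcal K_i(s)=Q$.

Call a cluster *maximal* if it is not the projection of a cluster of strictly higher level. Since $\Phi_0$ is finite, we can choose for each cluster $Q$ a maximal cluster $Q^*$ that projects onto it. If $Q$ is maximal, then $Q^*=Q$.

Put $R_i(s)=\emptyset$ if $\mathcal K_i(s)=\emptyset$. Otherwise, let $Q$ be the cluster containing $\mathcal K_i(s)$, let $B\supseteq A$ be the level of $Q^*$, and put
$$R_i(s)=\{u:u|B\in Q^*\text{ and }u|A\in\mathcal K_i(s)\}.$$
Since $Q^*|A=Q$, surjectivity gives (3).

Let $u\in R_i(s)$. Then $\mathcal K_i(u|B)=Q^*$. By (P), $B\subseteq\mathrm{aw}_i(u)$ and $\mathcal K_i(u)|B=Q^*$. The cluster containing $\mathcal K_i(u)$ thus projects to a cluster containing $Q^*$, and hence onto $Q^*$. By maximality, $\mathrm{aw}_i(u)=B$ and $\mathcal K_i(u)=Q^*$. This gives (ii), and also
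$$R_i(u)=\{v:v|B\in Q^*\}\supseteq R_i(s),$$
with equality if $(t)$ holds. So $R_i$ is Euclidean, and it is transitive if $t\in C$. ∎

Lemmas A.3, A.4, and A.5 prove **Theorem 5.1**.

**Proof of Theorem 5.2.** A *certificate* is a one-agent awareness structure over $\Phi_0$, with states $\{s\}\cup U$ where $s\notin U$, such that:

- every state has possibility set $U$;
- the awareness set is some $B$ throughout $U$, and some $A\subseteq B$ at $s$;
- some $u_0\in U$ agrees with $s$ on the propositions in $A$;
- $\gamma$ is true everywhere, and $\varphi$ is false at $s$.

Given a partitional HMS countermodel, apply Lemma A.5 with $C=\{t,e\}$. Let $s$ be a fresh copy of a top state where $\varphi$ fails, and let $U=R(s)$. Transitivity, the Euclidean property, and (ii) give the first two conditions. Condition $(r)$ and (3) give $u_0$. So we have a certificate.

Now shrink $U$. Keep $u_0$ and, for each subformula $K\psi$ of $\gamma$ or $\varphi$ such that $\psi$ fails somewhere in $U$, one state where it fails. By induction, all subformulas keep their truth values. So there is a certificate of polynomial size.

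Conversely, a certificate is a $\{t,e\}$-structure, and we apply the construction of Lemma A.4. For $\Psi\subseteq A$, the states $(s,\Psi)$ and $(u_0,\Psi)$ satisfy the same primitive propositions and have the same possibility set $U\times\{\Psi\}$. Identify them. This is compatible with the projections, and preserves truth, (P), $(t)$, and $(e)$. It also makes $(r)$ hold, so we obtain a partitional countermodel.

Certificates can be checked in polynomial time, which proves the theorem. ∎

### A.5 Chains

**Proof of Theorem 5.3.** Fix an instance $\gamma,\varphi$. Only the primitive propositions in $\Phi_0$ matter.

*Finite chains.* Let $\Delta=\{0<1<\dots<h\}$, and fix $\ell$ on $\Phi_0$. There are finitely many choices of $\ell$, so it suffices to decide whether there is a countermodel with this one. That also covers $\mathcal H_n^{rte}(\Phi)$ for $|\Phi|\le1$. As in transfer theorems for fusions of modal logics (Kracht and Wolter 1991), we treat the agents separately and then combine them.

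Let $F_k$ be the set of subformulas of $\gamma$ and $\varphi$ that are defined at level $k$. A *labeling* of a frame assigns to each $s\in S_k$ a set $L(s)\subseteq F_k$ such that:

- $L(s)$ obeys the classical clauses for $\top$, $\neg$, and $\wedge$ within $F_k$;
- $L(s|j)=L(s)\cap F_j$ for $j\le k$;
- $\gamma\in L(s)$ for all $s\in S_h$, and $\varphi\notin L(s)$ for some $s\in S_h$.

It is *correct for $i$* if, for all $s\in S_k$ and $K_i\psi\in F_k$, we have $K_i\psi\in L(s)$ iff $\psi\in L(u)$ for all $u\in\mathcal K_i(s)$. By induction on formulas, a countermodel exists iff some partitional frame has a labeling that is correct for all agents.

The *children* of $s\in S_k$ are the states of $S_{k+1}$ that project to $s$. Top states have none. By downward induction, define the *type* of $s\in S_k$ as
$$\mathrm{tp}(s)=\big(k,\ L(s),\ \{\mathrm{tp}(u):u\text{ is a child of }s\}\big).$$
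The *profile* of a labeled frame is the set of types of its states of level 0. The number of possible types is finite and computable. Decidability now follows from the next claim, since its second condition can be checked by exhaustive search.

> **Claim.** There is a computable bound with the following property. A countermodel exists iff there are labeled partitional frames $M_1,\dots,M_n$, of size within the bound and with the same profile, where $M_i$ has the single agent $i$ and is correct for $i$.

Suppose that a countermodel is given, labeled by truth, and fix $i$. For $s\in S_k$, put
$$\mathrm{br}(s)=(\mathrm{tp}(s|0),\dots,\mathrm{tp}(s|k)),\qquad f(s)=\big(\mathrm{br}(s),\ \mathrm{br}[\mathcal K_i(s)]\big).$$
The number of possible values of $f$ is computable, and this is our bound.

The value $f(s)$ determines the level of $s$ and $L(s)$. By (P), it determines $f(s|j)$. By stationarity, it determines $f[\mathcal K_i(s)]$. So we can define $M_i$ on the image of $f$ by
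$$f(s)|j=f(s|j),\qquad \mathcal K_i(f(s))=f[\mathcal K_i(s)],\qquad L(f(s))=L(s).$$
The frame conditions, the labeling conditions, and correctness for $i$ pass to the image.

By downward induction, $f(s)$ has the same type as $s$. Indeed, each child of $s$ maps to a child of $f(s)$. Conversely, if $f(u)$ is a child of $f(s)$, then $f(u|k)=f(s)$. So $u|k$ and $s$ have the same type, and $s$ has a child of the same type as $u$. Thus each $M_i$ has the profile of the countermodel.

For the other direction, let $M_1,\dots,M_n$ be given. In each, replace $S_k$ by $S_k\times\mathbb N^{k+1}$. Let projections also truncate the sequence of numbers, keep the labels, and put
$$\mathcal K_i(s,z_0,\dots,z_k)=\mathcal K_i(s)\times\{(z_0,\dots,z_{\mathrm{aw}_i(s)})\}.$$
The result is a labeled partitional frame that is correct for $i$, and types are unchanged.

Each type in the profile now belongs to countably infinitely many states of level 0. Likewise, each type that occurs among the children of a state belongs to countably infinitely many of them. Since the profiles agree, we can build, level by level, bijections between the $n$ frames that preserve types and projections. Use them to move all the correspondences $\mathcal K_i$ to one frame. Each frame condition and each correctness condition involves only one agent, so we obtain a countermodel. This proves the claim.

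*Infinite chains.* We show that there is a countermodel over an infinite chain $\Delta$ iff there is one over some chain with at most $|\Phi_0|+2$ elements.

Given a countermodel over $\Delta$, keep only the levels in $D=\{\mathbf 0,\mathbf 1\}\cup\ell[\Phi_0]$. Let $\lfloor\eta\rfloor$ be the greatest element of $D$ that is $\preceq\eta$, and replace $\mathcal K_i(s)$ by $\mathcal K_i(s)|\lfloor\mathrm{aw}_i(s)\rfloor$. Rounding down preserves meets, so (P) holds. The old $(r)$, stationarity, and PPK give $(r)$, $(t)$, and $(e)$. A formula over $\Phi_0$ is defined at level $\eta$ iff it is defined at level $\lfloor\eta\rfloor$. So, by Lemma 2.1(b) and induction, its truth is preserved.

Conversely, take a countermodel over a finite chain, and identify that chain with a subset $D\subseteq\Delta$ containing $\mathbf 1$. Let $\lceil\eta\rceil$ be the least element of $D$ that is $\succeq\eta$. Define a frame over $\Delta$ by
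$$S'_\eta=S_{\lceil\eta\rceil}\times\{\eta\},\qquad (s,\eta)|\eta'=(s|\lceil\eta'\rceil,\eta'),\qquad \mathcal K'_i(s,\eta)=\mathcal K_i(s)\times\{\mathrm{aw}_i(s)\wedge\eta\}.$$
For $\delta\in D$, we have $\lceil\delta\wedge\eta\rceil=\delta\wedge\lceil\eta\rceil$. This shows that $\mathcal K'_i$ is well defined and satisfies (P). Conditions $(r)$, $(t)$, and $(e)$ are inherited. The spaces with levels in $D$ form a copy of the given frame, closed under each $\mathcal K'_i$ and including the top space. With the same valuation, we therefore have a countermodel over $\Delta$. ∎
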